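\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathbf J}
\newcommand{\T}{\mathsf T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Continuous Preference-Conditioned Policies with Function Approximation:\\
The Optimal Rate and a Topological Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference-conditioned multi-objective reinforcement learning seeks one stationary policy that varies continuously with the preference and is near-optimal for all preferences. The existing theory of this object is tabular. We study it on arbitrary state spaces.
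We first show that every continuous policy that is near-optimal for all weighted sums approximately covers the entire Pareto front.
For smooth Tchebycheff scalarization, we then construct a continuous stationary policy whose loss, uniformly over preferences, is linear in the Bellman error of its critics. The construction takes two Kullback--Leibler-regularized steps, at temperatures $\beta$ and $\sqrt\beta$, and the second uses the first policy as its reference.
For any Bellman-complete function class with data coverage, this gives the optimal $\widetilde O(\varepsilon^{-2})$ sample rate for all preferences at once.
Finally, we prove that optimal value functions cannot replace the second step. With ten objectives, a learner may know the exact Pareto front from every state--action pair and still need a number of samples linear in the number of states to output a continuous policy. Without continuity, a constant number suffices. With two objectives the obstruction does not occur.
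\end{abstract}

\section{Introduction}
In multi-objective reinforcement learning (MORL), the solution of a problem is a set of trade-offs \cite{roijers}. Deep methods represent this set by one network that receives a preference $\omega$ along with the state \cite{yang,capql,kubo}. Such a network is a stationary policy and a continuous function of $\omega$. The basic theoretical question is whether an object with these two properties can be learned for all preferences when the state space is too large to enumerate.

Kubo, Nakanishi and Ishii \cite{kubo} analyze the tabular case with exact updates. Under smooth Tchebycheff (STCH) scalarization \cite{lin}, they prove that the optimal return is unique and depends Lipschitz-continuously on interior preferences. They also show that mirror descent, regularized toward the previous policy, produces policies continuous in $\omega$. They leave open how errors propagate under function approximation, and which failure modes function approximation introduces. We address both questions.

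The difficulty is that values and returns have different sensitivities. Near a flat part of the Pareto front, a small error in a critic can move the return of the greedy policy far along the front. A mixture of policies, sampled at the start of an episode, avoids the problem \cite{le,zahavy}, but is not stationary. Regularization at temperature $\beta$ preserves stationarity. However, it adds a bias of order $\beta$ and turns a critic error $b$ into a return error of order $b/\beta$. For a smooth utility the resulting bound is $\beta+(b/\beta)^2$, which is at least of order $b^{2/3}$.

We remove this loss by treating the two directions separately. A first step, at temperature $\beta\approx b$, controls the error normal to the front. A second step, at temperature $\sqrt\beta$ and relative to the first policy, moves along the front to within $O(\sqrt b)$ of the target. Smoothness of STCH makes the total loss $O(b)$. Our contributions are:
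\begin{enumerate}
\item We prove that continuity and near-optimality for weighted sums imply coverage of the Pareto front, for every policy class (Theorem~\ref{thm:cover}).
\item We construct a continuous stationary policy with linear error propagation for all STCH preferences (Theorem~\ref{thm:prop}). With general function approximation, it is learned from $\widetilde O(\varepsilon^{-2})$ samples (Theorem~\ref{thm:sample}).
\item We prove that exact optimal critics do not suffice to learn such a policy with a sample size sublinear in the number of states (Theorem~\ref{thm:hard}). The cause is topological, and it is absent for two objectives (Proposition~\ref{prop:two}).
\end{enumerate}

\section{Preliminaries}
\subsection{Multi-objective discounted MDP}
A multi-objective MDP (MOMDP) has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, a kernel $P$, a reward $\mathbf r(s,a)\in[0,1]^m$, a discount $\gamma\in(0,1)$ and an initial state $s_0$. An initial distribution can be modelled by one extra state. All functions of states are measurable. Put
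\[
H:=\frac1{1-\gamma},\qquad \ell:=\max\{1,\log|\mathcal A|\},\qquad
\J(\pi):=(1-\gamma)\,\E_\pi\sum_{t\ge0}\gamma^t\mathbf r(s_t,a_t).
\]
Returns are thus normalized to $[0,1]^m$. We have $\J(\pi)=\E_{\mu_\pi}\mathbf r$, where $\mu_\pi$ is the normalized occupancy measure, with state marginal $\rho_\pi$. The set $\mathcal J$ of returns of all history-dependent randomized policies is convex, and each of its points is the return of a stationary policy \cite{piunovskiy}.

For $\theta\in\R^m$, let $Q^*_\theta$ and $V^*_\theta$ be the normalized optimal value functions of the reward $\ip\theta{\mathbf r}$. For stationary $\pi,\pi'$ and bounded $V$, the flow equation and the performance-difference identity give
\begin{align}
\E_{\mu_\pi}[V-\gamma PV]&=(1-\gamma)V(s_0),\label{eq:flow}\\
V^*_\theta(s_0)-\ip\theta{\J(\pi)}&=H\,\E_{\mu_\pi}[V^*_\theta-Q^*_\theta],\label{eq:gap}\\
\|\J(\pi)-\J(\pi')\|_\infty&\le H\,\E_{\rho_\pi}\mathrm{TV}\big(\pi(\cdot|s),\pi'(\cdot|s)\big).\label{eq:sim}
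\end{align}
A family of stationary policies is \emph{continuous} if each probability $\pi(a|s)$ is continuous in the parameter. Its return is then continuous, by \eqref{eq:sim} and dominated convergence.

\subsection{Utilities and STCH scalarization}
Let $\Omega$ be the probability simplex in $\R^m$, $\Omega_{++}$ its relative interior, and $\Theta$ the unit $\ell_1$-ball. A \emph{utility} is a coordinatewise nondecreasing function $U:\R^m\to\R$ that is $1$-Lipschitz for $\|\cdot\|_\infty$. A policy is \emph{$\varepsilon$-optimal} for $U$ if $U(\J(\pi))\ge\sup_{\mathcal J}U-\varepsilon$. Fix $\tau>0$ and a utopia point $\mathbf I\ge\mathbf1$. The STCH utility of $\omega\in\Omega_{++}$ is
\[
u(y,\omega):=-\tau\log\sum_{l=1}^m\exp\big(\omega_l(I_l-y_l)/\tau\big).
\]
Its gradient has entries $\omega_lq_l$ for a probability vector $q$, and so lies in $\Theta$. Its second derivative in a direction $d$ is $-\mathrm{Var}_{l\sim q}(\omega_ld_l)/\tau$. Hence
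\begin{equation}\label{eq:smooth}
u(x,\omega)\ge u(y,\omega)+\ip{\nabla u(y,\omega)}{x-y}-\|x-y\|_\infty^2/(2\tau).
\end{equation}
As observed in \cite{kubo}, $e^{-u/\tau}$ is strictly convex in $y$. The maximizer of $u(\cdot,\omega)$ over a compact convex set is therefore unique, and by Berge's theorem it is continuous in $\omega$.

\subsection{Soft backups}
Write $\Gamma(\pi,\pi'):=\E_{\rho_\pi}\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi'(\cdot|s))$. For a reference policy $\pi_0$, a temperature $\alpha>0$ and a bounded function $f(s,a)$, define
\begin{equation}\label{eq:soft}
\chi_f(s):=\alpha\log\sum_a\pi_0(a|s)e^{f(s,a)/\alpha},\qquad
\T^{\alpha,\pi_0}_\theta f:=(1-\gamma)\ip\theta{\mathbf r}+\gamma P\chi_f .
\end{equation}
The evaluation backup of objective $l$ is $\mathsf E^\pi_lf:=(1-\gamma)r_l+\gamma P\big(\sum_a\pi(a|\cdot)f(\cdot,a)\big)$. Both backups are $\gamma$-contractions in the supremum norm \cite{geist}. We measure Bellman residuals by
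\[
\|e\|_*:=\sup_{\pi\text{ stationary}}\big(\E_{\mu_\pi}e^2\big)^{1/2}.
\]

\section{Coverage from Continuity}
Solving weighted sums one at a time may return only the vertices of the front. A continuous family cannot behave in this way.

\begin{theorem}[Continuity implies coverage]\label{thm:cover}
Let $(\pi_\lambda)_{\lambda\in\Omega}$ be a continuous family in which $\pi_\lambda$ is $\varepsilon$-optimal for $\ip\lambda\cdot$. For every $y\in\mathcal J$ there is $\lambda\in\Omega$ with $\J(\pi_\lambda)\ge y-\varepsilon\mathbf1$. In particular, the family contains an $\varepsilon$-optimal policy for every utility.
\end{theorem}
\begin{proof}
We use the excess-demand argument of equilibrium theory \cite{debreu}. By Brouwer's theorem, the map $\lambda\mapsto\mathrm{Proj}_\Omega(\lambda+y-\J(\pi_\lambda))$ has a fixed point $\lambda$. There $\ip{y-\J(\pi_\lambda)}{\lambda'-\lambda}\le0$ for all $\lambda'\in\Omega$. Taking $\lambda'$ to be a vertex gives $y_l-J_l(\pi_\lambda)\le\ip\lambda{y-\J(\pi_\lambda)}\le\varepsilon$.
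\end{proof}

\begin{corollary}\label{cor:grid}
Let $\varepsilon,\delta\in(0,1)$, and suppose $Q^*_\lambda$ is known for all $\lambda\in\Omega$. After $(2H\ell/\varepsilon)^{O(m)}\log(2/\delta)$ sampled transitions one can, with probability $1-\delta$, output an $\varepsilon$-optimal stationary policy for every utility simultaneously. Each policy depends on $s$ only through $Q^*_\lambda(s,\cdot)$ for one $\lambda$.
\end{corollary}
\begin{proof}
Let $\pi_\lambda\propto\exp(4H\ell Q^*_\lambda/\varepsilon)$. Its expected action gap is at most $\varepsilon/(4H)$ in every state, so it is $\varepsilon/4$-optimal by \eqref{eq:gap}. By \eqref{eq:sim}, its return is $4H^2\ell/\varepsilon$-Lipschitz from $\ell_1$ to $\ell_\infty$. On an $\varepsilon^2/(16H^2\ell)$-net of $\Omega$, estimate all returns within $\varepsilon/4$ by truncated rollouts and Hoeffding's inequality. Select the net point of largest estimated utility and apply Theorem~\ref{thm:cover}.
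\end{proof}

The weight selected here need not be continuous in an STCH preference. The next section obtains continuity, and Section~\ref{sec:hard} shows that doing so requires more information.

\section{Two-Temperature Policy Iteration}
\subsection{The critics}
Fix $b\in(0,1]$ and set
\[
\beta:=b/\ell,\qquad \Delta:=H\ell\beta=Hb,\qquad \Lambda:=H\ell\sqrt\beta\ \ge\Delta.
\]
We use bounded critics $f_\theta$, $g_{\theta,\xi}$ and $h^l_{\theta,\xi}$ on $\mathcal S\times\mathcal A$, for $\theta,\xi\in\Theta$ and $l\le m$. Their values are continuous in $(\theta,\xi)$. They define the policies
\[
\pi_\theta\propto\exp(f_\theta/\beta),\qquad
\pi_{\theta,\xi}\propto\pi_\theta\exp(g_{\theta,\xi}/\sqrt\beta).
\]
The critics are \emph{$b$-accurate} if, for all $\theta,\xi,l$,
\begin{equation}\label{eq:acc}
\|\T^{\beta,\mathrm{unif}}_\theta f_\theta-f_\theta\|_*\le b,\quad
\|\T^{\sqrt\beta,\pi_\theta}_\xi g_{\theta,\xi}-g_{\theta,\xi}\|_*\le b,\quad
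\|\mathsf E^{\pi_{\theta,\xi}}_lh^l_{\theta,\xi}-h^l_{\theta,\xi}\|_*\le b.
\end{equation}
The resulting estimates of the first soft value and of the second return are
\[
\hat v(\theta):=\beta\log\Big(\frac1{|\mathcal A|}\sum_ae^{f_\theta(s_0,a)/\beta}\Big),\qquad
\hat x_l(\theta,\xi):=\sum_a\pi_{\theta,\xi}(a|s_0)\,h^l_{\theta,\xi}(s_0,a).
\]

\subsection{From a preference to a policy}\label{sec:read}
The following steps use only $\hat v$ and $\hat x$, and need no further samples.
\begin{enumerate}
\item Let $\hat K:=\{y:\ip\theta y\le\hat v(\theta)+2\Delta\text{ for all }\theta\in\Theta\}$. Set
\[
y(\omega):=\arg\max_{y\in\hat K}u(y,\omega),\qquad\theta(\omega):=\nabla u(y(\omega),\omega).
\]
\item Choose a continuous function $\varphi:\Theta\times\R^m\to\R$, convex and $C^1$ in its second argument, with $\|\nabla_\xi\varphi-\hat x\|_\infty\le2\Lambda+2\Delta$ on $\Theta^2$.
\item Set
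\[
\xi(\omega):=\arg\min_{\xi\in\Theta}\Big\{\varphi(\theta(\omega),\xi)-\ip\xi{y(\omega)}+\tfrac\Delta2\|\xi\|_2^2\Big\},
\qquad \pi^\omega:=\pi_{\theta(\omega),\xi(\omega)}.
\]
\end{enumerate}

\begin{theorem}[Linear error propagation (Proof in Appendix~\ref{app:prop})]\label{thm:prop}
Suppose the critics are $b$-accurate.
\begin{enumerate}
\item[(a)] The construction is well defined and $(\pi^\omega)$ is a continuous family of stationary policies. For every $\omega\in\Omega_{++}$,
\[
\sup_{y\in\mathcal J}u(y,\omega)-u(\J(\pi^\omega),\omega)\le\Big(28H+\frac{313H^2\ell}\tau\Big)b.
\]
\item[(b)] Let $U$ be any utility, possibly nonsmooth or nonconcave. If $\lambda$ maximizes $U(\hat x(\lambda,0))$ over $\Omega$, then $\pi_{\lambda,0}$ is $7Hb$-optimal for $U$.
\end{enumerate}
\end{theorem}

These bounds do not depend on the state space, on $m$, or on the distance of $\omega$ from the boundary of the simplex. Part (b) makes no continuity claim.

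\subsection{Sample complexity}
We observe $n$ independent tuples $(s,a,\mathbf r(s,a),s')$, where $(s,a)\sim\nu$ and $s'\sim P(\cdot|s,a)$. We impose the usual two conditions of batch reinforcement learning \cite{antos,chen}, stated for the backups above.

\begin{assumption}\label{ass}
(i) \emph{Coverage:} $\|e\|_*^2\le C\,\E_\nu e^2$ for all bounded $e$.
(ii) \emph{Completeness:} $\mathcal F$ is a known nonempty class of functions $\mathcal S\times\mathcal A\to[-1,1]$, compact in the supremum norm, with covering numbers $N(\eta)$. For all $\theta\in\Theta$, $l\le m$ and $f,g\in\mathcal F$, it is closed under $\T_\theta^{\beta,\mathrm{unif}}$, under $\T_\theta^{\sqrt\beta,\pi}$ with $\pi\propto e^{f/\beta}$, and under $\mathsf E^\pi_l$ with $\pi\propto e^{f/\beta+g/\sqrt\beta}$.
\end{assumption}

\begin{theorem}[All preferences at the optimal rate (Proof in Appendix~\ref{app:sample})]\label{thm:sample}
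Under Assumption~\ref{ass}, there is an estimator that returns $b$-accurate critics with probability at least $1-\delta$ whenever
\[
n\ge\frac{c\,C}{b^2}\Big(\log\frac{N(\eta)}\delta+m\log\frac3\eta\Big),\qquad\eta:=\frac b{\ell n},
\]
where $c$ is an absolute constant. In particular, let $\varepsilon,\tau\le1$ and $b=\varepsilon\tau/(341H^2\ell)$. Then
\[
n=\widetilde O\Big(\frac{CH^4\,(\log N(\eta)+m)}{\tau^2\varepsilon^2}\Big)
\]
samples give one continuous stationary family that is $\varepsilon$-optimal for every STCH preference.
\end{theorem}

Here $\widetilde O$ hides logarithmic factors. In a linear MDP of dimension $d$, for example, the linear functions bounded by one satisfy (ii) with $\log N(\eta)\le d\log(3/\eta)$. The exponent of $\varepsilon$ cannot be improved: when all objectives coincide, the problem includes choosing the better of two Bernoulli transitions. Taking $b=\varepsilon/(7H)$ instead, part (b) gives stationary policies for all utilities from $\widetilde O(CH^2(\log N(\eta)+m)/\varepsilon^2)$ samples.

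\section{Optimal Critics Do Not Give a Continuous Policy}\label{sec:hard}
Much of value-based MORL aims to learn the functions $Q^*_\lambda$, or the whole front at each state--action pair \cite{roijers,yang}. Call a map from states to \emph{types} \emph{value-sufficient} if the reward and the set of attainable returns from $(s,a)$ depend only on $a$ and the type of $s$. The types then determine every $Q^*_\theta$, as well as the optimal value of every nonlinear utility. A \emph{type policy} is a stationary policy that depends on the state only through its type.

\begin{theorem}[Topological obstruction (Proof in Appendix~\ref{app:hard})]\label{thm:hard}
There is an absolute constant $\gamma_0<1$, and for each $m\ge10$, $\tau$ and $\mathbf I$ there is $\varepsilon_0>0$, such that the following holds for every $\gamma\in[\gamma_0,1)$. There are finite families of MOMDPs with two actions and arbitrarily large finite state spaces. The members of a family share their state space, rewards, attainable sets from each $(s,a)$, and a value-sufficient map onto $25$ types. Moreover:
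\begin{enumerate}
\item[(a)] In each member, every STCH preference has an exactly optimal type policy, but no continuous family of type policies is $\varepsilon_0$-optimal for all STCH preferences.
\item[(b)] Consider an algorithm that knows the family and may sample $P(\cdot|s,a)$ at $q$ adaptively chosen pairs. Suppose that in each member, with probability at least $1/2$, it outputs a continuous family of stationary policies that is $\varepsilon_0$-optimal for all STCH preferences. Then $q\ge c_\gamma|\mathcal S|$, where $c_\gamma>0$ depends only on $\gamma$.
\end{enumerate}
\end{theorem}

In (b) the output may depend on the full state in any way. By Corollary~\ref{cor:grid}, dropping continuity makes the sample size independent of $|\mathcal S|$.

The theorem also explains the second step of our construction. For every $b$, the choice $f_\theta=Q^*_\theta$ satisfies the first inequality in \eqref{eq:acc}, because the soft and hard maxima differ by at most $\beta\log|\mathcal A|$. By (a), no continuous map $\omega\mapsto\theta$ makes $\pi_\theta$ $\varepsilon_0$-optimal for all $\omega$. This remains so as $b\to0$, and even if all returns are known exactly.

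\begin{proposition}[Two objectives (Proof in Appendix~\ref{app:two})]\label{prop:two}
Let $m=2$ and $\varepsilon>0$. From $(Q^*_\lambda)_{\lambda\in\Omega}$ alone, without samples, one can construct a continuous stationary family that is $\varepsilon$-optimal for every STCH preference. It consists of type policies for every value-sufficient map.
\end{proposition}

\section{Related Work}
\paragraph{Learning all preferences.}
Tabular guarantees are known for all weighted sums \cite{wu,wang} and for Tchebycheff and STCH preferences \cite{qiu}. Lu, Herman and Yu \cite{capql} use entropy regularization to make exact solutions continuous in the weight, and Jiang, Huang and Chen \cite{surf} steer the weight to traverse the front evenly. Theorem~\ref{thm:cover} requires neither regularization nor exact solutions. We take the use of the previous policy as a reference for STCH from Kubo et al.\ \cite{kubo}, who build on regularized MDPs \cite{geist}.

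\paragraph{Function approximation.}
Lagrangian reductions treat constraints and concave utilities by mixtures of policies \cite{le,zahavy,miryoosefi}. Alternatives include regularizing the dual problem \cite{ying} and adding multipliers to the state \cite{calvo}. Ganesh and Aggarwal \cite{ganesh} obtain the rate $\widetilde O(\varepsilon^{-2})$ by policy gradients for one fixed concave utility. To our knowledge, Theorem~\ref{thm:sample} is the first result with this rate for a stationary, continuous policy that serves all preferences under general function approximation. Its regression step and the telescoping of residuals follow \cite{antos,chen,xie}. The quadratic effect of estimation errors under KL regularization, used in Lemma~\ref{lem:stab}, is familiar from contextual bandits \cite{zhao}.

\paragraph{Abstraction and topology.}
Value-sufficient maps are a multi-objective form of $Q^*$-irrelevant abstractions \cite{li}, which preserve optimal behavior for one objective. Our three-option block is inspired by the failure of continuous path-independent choice \cite{kalai}. Counting the open sets needed to select a root continuously is the idea of Smale's topological complexity \cite{smale}. Hiding a partition of the states at random is a standard lower-bound device \cite{foster}.

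\section{Conclusion and Future Work}
Under completeness and coverage, one continuous stationary policy can be learned for all STCH preferences at the rate $\widetilde O(\varepsilon^{-2})$. Optimal critics are enough to cover the front, but in general they are not enough to select its points continuously. A critic regularized toward the previous policy supplies the missing information.

Two questions remain. (i) Does the obstruction occur for $3\le m\le9$? (ii) Can Theorem~\ref{thm:sample} be attained by a computationally efficient algorithm?

\appendix
\section*{APPENDIX}

\section{Proof of Theorem~\ref{thm:prop}}\label{app:prop}
In the two lemmas, fix $\alpha>0$ and a reference $\pi_0$ whose probabilities are bounded away from zero. Write $\T_\theta=\T^{\alpha,\pi_0}_\theta$, let $\pi_f\propto\pi_0e^{f/\alpha}$, and put
\[
\Phi_\theta(\pi):=\ip\theta{\J(\pi)}-H\alpha\Gamma(\pi,\pi_0),\qquad W(\theta):=\sup_{\pi\text{ stationary}}\Phi_\theta(\pi).
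\]

\begin{lemma}\label{lem:id}
For all $\theta\in\R^m$, bounded $f$ and stationary $\pi$,
\begin{equation}\label{eq:id}
\Phi_\theta(\pi)+H\alpha\Gamma(\pi,\pi_f)=\chi_f(s_0)+H\,\E_{\mu_\pi}[\T_\theta f-f].
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:flow},
$\E_{\mu_\pi}[\T_\theta f-f]=(1-\gamma)(\ip\theta{\J(\pi)}-\chi_f(s_0))-\E_{\mu_\pi}[f-\chi_f]$.
Since $f-\chi_f=\alpha\log(\pi_f/\pi_0)$, the last expectation is $\alpha\Gamma(\pi,\pi_0)-\alpha\Gamma(\pi,\pi_f)$. Multiply by $H$.
\end{proof}

\begin{lemma}[Stability of returns]\label{lem:stab}
The function $W$ is convex and $C^1$. If $\|\T_\theta f-f\|_*\le b$, then $\|\J(\pi_f)-\nabla W(\theta)\|_\infty\le2Hb/\alpha$.
\end{lemma}
\begin{proof}
The measure $\mu_\pi$ is the law of the last pair of a trajectory stopped at an independent time, which is at least $t$ with probability $\gamma^t$. The chain rule, data processing and Pinsker's inequality give
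\begin{equation}\label{eq:kl}
\mathrm{KL}(\mu_\pi\|\mu_{\pi'})\le H\Gamma(\pi,\pi'),\qquad
\|\J(\pi)-\J(\pi')\|_\infty\le\sqrt{H\Gamma(\pi,\pi')/2}.
\end{equation}
Let $\pi^\circ_\theta$ be the policy induced by the fixed point of $\T_\theta$. By \eqref{eq:id}, $\Phi_\theta(\pi)+H\alpha\Gamma(\pi,\pi^\circ_\theta)=W(\theta)$ for all $\pi$. With $k=H\Gamma(\pi^\circ_{\theta'},\pi^\circ_\theta)$, it follows that
\[
0\le W(\theta')-W(\theta)-\ip{\theta'-\theta}{\J(\pi^\circ_\theta)}
\le\|\theta'-\theta\|_1\sqrt{k/2}-\alpha k\le\frac{\|\theta'-\theta\|_1^2}{8\alpha}.
\]
Thus $W$, a supremum of affine functions, is convex and differentiable, hence $C^1$, with $\nabla W(\theta)=\J(\pi^\circ_\theta)$.

Now put $e=\T_\theta f-f$ and $k=H\Gamma(\pi^\circ_\theta,\pi_f)$. Let $p,p'$ be densities of the occupancy measures of $\pi^\circ_\theta,\pi_f$ with respect to a common measure. Subtract \eqref{eq:id} at $\pi_f$ from \eqref{eq:id} at $\pi^\circ_\theta$, and use $\Phi_\theta(\pi^\circ_\theta)\ge\Phi_\theta(\pi_f)$:
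\[
\alpha k\le H\int e\,(p-p')\le H\,\big\|e(\sqrt p+\sqrt{p'})\big\|_2\,\big\|\sqrt p-\sqrt{p'}\big\|_2\le2Hb\sqrt k.
\]
The last step uses $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')\le k$. Hence $\sqrt k\le2Hb/\alpha$, and \eqref{eq:kl} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
\textbf{(1) The first step.}
We have $0\le H\beta\Gamma(\pi,\mathrm{unif})\le\Delta$ and $H\beta=\Delta/\ell$. So \eqref{eq:id} and \eqref{eq:acc} give, for all stationary $\pi$ and $\theta\in\Theta$,
\begin{equation}\label{eq:first}
\hat v(\theta)-\Delta\le\ip\theta{\J(\pi)}+\tfrac\Delta\ell\Gamma(\pi,\pi_\theta)\le\hat v(\theta)+2\Delta.
\end{equation}
Hence the compact convex set $\hat K$ contains $\mathcal J$, and $y(\omega),\theta(\omega)$ are well defined and continuous. Taking $\pi=\pi_\theta$ shows that each $y\in\hat K$ satisfies $\ip\theta y\le\sup_{x\in\mathcal J}\ip\theta x+3\Delta$ for all $\theta\in\Theta$. By convex duality, its $\ell_\infty$-distance from $\mathcal J$ is at most $3\Delta$.

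Fix $\omega$ and write $y=y(\omega)$, $\theta=\theta(\omega)$. Choose a stationary $\pi^*$ with $\|\J(\pi^*)-y\|_\infty\le4\Delta$. First-order optimality of $y$ gives $\ip\theta y\ge\ip\theta{\J(\pi_\theta)}\ge\hat v(\theta)-\Delta$. The upper bound in \eqref{eq:first} now yields
\begin{equation}\label{eq:near}
\Gamma(\pi^*,\pi_\theta)\le7\ell.
\end{equation}
The lower bound in \eqref{eq:first}, together with $y\in\hat K$, yields
\begin{equation}\label{eq:normal}
\ip\theta{\J(\pi)-y}\ge-3\Delta-\tfrac\Delta\ell\Gamma(\pi,\pi_\theta)\qquad\text{for all stationary }\pi.
\end{equation}

\textbf{(2) Existence of $\varphi$.}
By \eqref{eq:flow}, $J_l(\pi_{\theta',\xi})-\hat x_l(\theta',\xi)$ is $H$ times the mean of the evaluation residual under $\pi_{\theta',\xi}$. Its absolute value is therefore at most $\Delta$. Apply Lemma~\ref{lem:stab} with reference $\pi_{\theta'}$ and $\alpha=\sqrt\beta$, so that $2Hb/\alpha=2\Lambda$. For every $\theta'\in\Theta$, some convex $C^1$ function thus has gradient within $2\Lambda+\Delta$ of $\hat x(\theta',\cdot)$ on $\Theta$.

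By uniform continuity, there are finitely many points $\theta_i$ and a continuous partition of unity $(w_i)$ on $\Theta$ such that $w_i(\theta')>0$ implies $\sup_\xi\|\hat x(\theta',\xi)-\hat x(\theta_i,\xi)\|_\infty\le\Delta$. For each $\theta_i$ pick any function $\varphi_i$ as in the preceding paragraph. Then $\varphi(\theta',\xi)=\sum_iw_i(\theta')\varphi_i(\xi)$ meets the requirements of Section~\ref{sec:read}. For any such $\varphi$, the minimizer $\xi(\omega)$ is unique and hence continuous. So $(\pi^\omega)$ is continuous.

\textbf{(3) The second step.}
Write $\xi=\xi(\omega)$, $x=\J(\pi^\omega)$ and $z=\nabla_\xi\varphi(\theta,\xi)-y+\Delta\xi$. Optimality of $\xi$ over the $\ell_1$-ball gives $\|z\|_\infty+\ip\xi z\le0$. Also $\|z-(x-y)\|_\infty\le2\Lambda+4\Delta$. Therefore
\[
\|x-y\|_\infty+\ip\xi{x-y}\le4\Lambda+8\Delta.
\]
Apply \eqref{eq:id} to $g_{\theta,\xi}$, at $\pi^\omega$ and at $\pi^*$. Since $H\sqrt\beta=\Lambda/\ell$, \eqref{eq:near} gives
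\[
\ip\xi x-\tfrac\Lambda\ell\Gamma(\pi^\omega,\pi_\theta)
\ge\ip\xi{\J(\pi^*)}-\tfrac\Lambda\ell\Gamma(\pi^*,\pi_\theta)-2\Delta
\ge\ip\xi y-7\Lambda-6\Delta.
\]
Combining the two displays,
\[
\|x-y\|_\infty+\tfrac\Lambda\ell\Gamma(\pi^\omega,\pi_\theta)\le11\Lambda+14\Delta\le25\Lambda.
\]
In particular $\Gamma(\pi^\omega,\pi_\theta)\le25\ell$, so \eqref{eq:normal} gives $\ip\theta{x-y}\ge-28\Delta$. By \eqref{eq:smooth},
\[
u(x,\omega)\ge u(y,\omega)-28\Delta-625\Lambda^2/(2\tau).
\]
Since $\Lambda^2=H^2\ell b$ and $\mathcal J\subset\hat K$, this proves (a).

\textbf{(4) General utilities.}
Apply \eqref{eq:id} to $g_{\lambda,0}$, at $\pi_{\lambda,0}$ and at $\pi_\lambda$. We get $\frac\Lambda\ell\Gamma(\pi_{\lambda,0},\pi_\lambda)\le2\Delta$, so $\Gamma(\pi_{\lambda,0},\pi_\lambda)\le2\ell$. By \eqref{eq:first}, $\pi_{\lambda,0}$ is $5\Delta$-optimal for $\ip\lambda\cdot$. By Theorem~\ref{thm:cover}, some $\pi_{\lambda,0}$ is $5\Delta$-optimal for $U$. Selecting through $\hat x$ loses at most $2\Delta$ more.
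\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}
Let $\mathsf B$ be any backup in Assumption~\ref{ass}(ii). For $h\in\mathcal F$, let $t_{\mathsf B,h}(s,a,s')\in[-1,1]$ be its sampled version, obtained by replacing $P$ with evaluation at $s'$. Let $L_{\mathsf B}(h',h)$ be the empirical mean of $(h'(s,a)-t_{\mathsf B,h})^2$.

For $h,h'\in\mathcal F$, the variable $Z=(h'-t_{\mathsf B,h})^2-(\mathsf Bh-t_{\mathsf B,h})^2$ satisfies $\E Z=\E_\nu(h'-\mathsf Bh)^2$, $|Z|\le4$ and $\E Z^2\le16\E Z$. It is determined by the kind of backup, at most four members of $\mathcal F$, and either $\theta$ or $l$. It is $O(1/\beta)$-Lipschitz in those members and in $\theta$, because log-sum-exp and softmax are $1$-Lipschitz in their logits. Apply Bernstein's inequality and a union bound on $\eta$-nets, and note that $\eta/\beta=1/n$. With probability at least $1-\delta$, for all $\mathsf B,h,h'$,
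\begin{equation}\label{eq:bern}
L_{\mathsf B}(h',h)-L_{\mathsf B}(\mathsf Bh,h)\ge\tfrac12\E_\nu(h'-\mathsf Bh)^2-\kappa,\qquad
\kappa:=\frac{c'}n\Big(\log\frac{N(\eta)}\delta+m\log\frac3\eta\Big),
\end{equation}
where $c'$ is absolute. Assume this event.

Call $h\in\mathcal F$ \emph{admissible} for $\mathsf B$ if $L_{\mathsf B}(h,h)\le\inf_{h'\in\mathcal F}L_{\mathsf B}(h',h)+\kappa$. This condition can be checked from the data. The fixed point of $\mathsf B$ lies in the closed invariant set $\mathcal F$, and it is admissible by \eqref{eq:bern}. Conversely, let $h$ be admissible. Since $\mathsf Bh\in\mathcal F$, \eqref{eq:bern} with $h'=h$ gives $\E_\nu(h-\mathsf Bh)^2\le4\kappa$. Hence $\|h-\mathsf Bh\|_*^2\le4C\kappa\le b^2$ for $c=4c'$.

The estimator chooses, in order, any maps $\theta\mapsto f_\theta$, $(\theta,\xi)\mapsto g_{\theta,\xi}$ and $(\theta,\xi)\mapsto h^l_{\theta,\xi}$ that are continuous in the supremum norm and admissible everywhere for the backups in \eqref{eq:acc}. Such maps exist. Given the earlier choices, each backup is a $\gamma$-contraction that depends continuously on the parameters, so its fixed point is one such map. Since \eqref{eq:bern} is uniform in $\mathsf B$, all three stages may use the same data. The last assertion follows from Theorem~\ref{thm:prop}(a). \qed

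\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
The environment will observe the policy for a while and then react to it. We design the reaction so that any policy that reaches a given target encodes two points, one of which nearly solves a fixed-point problem. We start with a problem for which two continuous guesses never suffice. Here $|\cdot|$ is the Euclidean norm, $\mathbb D$ is the closed unit disc in $\mathbb C=\R^2$, and $\mathbb T=\{(t_1,t_2)\in\mathbb C^2:|t_1|=|t_2|=1\}$.

\subsection{A fixed-point problem over the torus}
\begin{lemma}\label{lem:torus}
There are $\eta\in(0,1)$ and a continuous map $(t,z)\mapsto G_t(z)$ from $\mathbb T\times\mathbb C$ to $\mathbb D$ with the following property. For any continuous $x_1,x_2:\mathbb T\to\mathbb C$, some $t$ satisfies $|G_t(x_k(t))-x_k(t)|\ge\eta$ for both $k=1,2$.
\end{lemma}
\begin{proof}
Define
\[
Z_2(t)=\Big\{\frac{x+y/4}{50}:x^2=t_1,\ y^2=t_2\Big\},\qquad
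Z_3(t)=\Big\{\frac{x+y/4}{25}:x^3=t_1,\ y^3=t_2\Big\}.
\]
Different pairs $(x,y)$ give different points. The moduli lie in $[3/200,5/200]$ and $[6/200,10/200]$ respectively. So $Z(t)=Z_2(t)\cup Z_3(t)$ has $13$ points, separated by at least some $3\rho>0$ uniformly in $t$. Put
\[
R_t(z)=\prod_{w\in Z_3(t)}(z-w)\prod_{w\in Z_2(t)}\overline{(z-w)}^{\,2},\qquad
G_t(z)=\mathrm{Proj}_{\mathbb D}(z-R_t(z)).
\]
For $|z|=1$ we have $|\arg(R_t(z)/z)|\le17\arcsin(1/20)<\pi/2$. So $-R_t(z)$ is never an outward normal, and the fixed points of $G_t$ are exactly $Z(t)$. By compactness there is $\eta\in(0,1)$ such that $|G_t(z)-z|<\eta$ implies $\mathrm{dist}(z,Z(t))<\rho$.

Suppose the open sets $X_k=\{t:|G_t(x_k(t))-x_k(t)|<\eta\}$ cover $\mathbb T$. On $X_k$, the point of $Z(t)$ nearest to $x_k(t)$ is continuous in $t$. One of the two sets contains a loop that is not contractible in $\mathbb T$. Otherwise the two generators of $H^1(\mathbb T;\mathbb Z)$ would vanish on $X_1$ and $X_2$ respectively, and their cup product would be zero, which is false.

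Since $X_k$ is open, we may take this loop to be polygonal. Its image is a finite graph, and some simple cycle of the graph is not contractible. The winding numbers $(n_1,n_2)$ of a noncontractible simple closed curve on the torus are coprime. Along this curve the selected point stays in one $Z_p$, with $p\in\{2,3\}$. After one turn, its pair $(x,y)$ is multiplied by $(e^{2\pi\mathrm in_1/p},e^{2\pi\mathrm in_2/p})$. It returns to its starting value, so $p$ divides both $n_1$ and $n_2$. This is a contradiction.
\end{proof}

Fix an embedding $\iota:\mathbb T\to[-1,1]^3$. By Tietze's theorem, there is a continuous $G:\mathbb C\times[-1,1]^3\to\mathbb D$ with $G(z,\iota(t))=G_t(z)$. Our targets are $y^\circ(t):=(0,\iota(t))\in\R^6\times\R^3$.

\subsection{Blocks and the reaction rule}
A \emph{block} has outcomes $A,B,C$, with signals $(\frac23,-\frac13)$, $(-\frac13,\frac23)$ and $(-\frac13,-\frac13)$. Let $\mathcal T$ be their convex hull. The block starts in one of three \emph{option} states, where the agent chooses between two menus:
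\[
\text{option 1: }\{A,B\}\text{ or }\{C\};\qquad
\text{option 2: }\{A,C\}\text{ or }\{B\};\qquad
\text{option 3: }\{A,B\}\text{ or }\{A,C\}.
\]
In the next state the agent picks an outcome from the menu. In a singleton menu both actions have the same effect. The block has seven types: three options and four menus. Every outcome can be forced from every option.

Let $e_i\in\mathcal T$ be the mean signal of a type policy from option $i$. Then
\begin{equation}\label{eq:rigid}
\max_i|e_i|\ge1/30.
\end{equation}
Otherwise every outcome has probability in $(4/15,6/15)$ under every option. Options 1 and 2 then force both two-element menus to select $A$ with probability above $2/5$. So option 3 gives $A$ probability above $6/15$, a contradiction.

We use three blocks, with means $E=(e_{ji})_{j,i\le3}\in\mathcal T^9$, and a further vector $d\in[-1,1]^3$. Call $E$ \emph{rigid} if each block satisfies \eqref{eq:rigid}.

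\begin{lemma}\label{lem:rule}
There are $\zeta>0$ and continuous maps $F_1,F_2,F_3$ from $\mathcal T^9\times[-1,1]^3$ to distributions on $\{1,2,3\}$ with the following property. Put $Y_j=\sum_iF_{ji}(E,d)e_{ji}$ and $Y(E,d)=(Y_1,Y_2,Y_3,d)$. For every continuous map $t\mapsto(E(t),d(t))$ on $\mathbb T$ with $E(t)$ rigid, some $t$ satisfies $|Y(E(t),d(t))-y^\circ(t)|>\zeta$.
\end{lemma}
\begin{proof}
Let $v_1,v_2,v_3$ be unit vectors at mutual angles $2\pi/3$, and put $\psi_j(z)=(1+\ip{v_j}z)/2$. Each $\psi_j$ maps $\mathbb D$ into $[0,1]$. For any two indices, the vector of the two differences $\psi_j(z)-\psi_j(z')$ has norm at least $|z-z'|/3$. For $\mu>0$ and $a,h\in\R^3$, define the continuous decoder
\[
\mathrm{Dec}_\mu(a,h):=\arg\min_{x\in\R^2}\ \sum_j(a_j\psi_j(x)-h_j)^2+\mu^2|x|^2.
\]
Suppose $z\in\mathbb D$ has residual $|(a_j\psi_j(z)-h_j)_j|\le\mu$, and two of the $a_j$ are at least $a_0>0$. The residual of the minimizer is at most $\sqrt2\mu$. By the triangle inequality,
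\begin{equation}\label{eq:dec}
|\mathrm{Dec}_\mu(a,h)-z|\le9\mu/a_0.
\end{equation}

Let $\vartheta=\eta/4000$, and let $k_j$ be $2-|e_{j1}|/\vartheta$ clipped to $[0,1]$. Define, in order,
\begin{align*}
x_1&=\mathrm{Dec}_{7\vartheta}\big((k_j(|e_{j2}|+|e_{j3}|))_j,\ (k_j|e_{j2}|)_j\big),\\
c_j&=\psi_j(G(x_1,d)),\qquad \bar e_j=(1-c_j)e_{j2}+c_je_{j3},\\
x_2&=\mathrm{Dec}_{4\vartheta^2}\big((|e_{j1}|)_j,\ (|\bar e_j|)_j\big),\\
c'_j&=\psi_j(G(x_2,d)),\qquad F_j=(c'_j,\,1-c_j,\,c_j)/(1+c'_j).
\end{align*}
All these quantities are continuous in $(E,d)$. Suppose $E$ is rigid and $|Y_j|\le\vartheta^2$ for all $j$. Then $|c'_je_{j1}+\bar e_j|\le2\vartheta^2$. There are two cases.

\emph{Two blocks have $|e_{j1}|\ge\vartheta$.} For all $j$ we have $\big||e_{j1}|c'_j-|\bar e_j|\big|\le2\vartheta^2$. Apply \eqref{eq:dec} with $z=G(x_2,d)$ and $a_0=\vartheta$ to get $|x_2-G(x_2,d)|\le36\vartheta$.

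\emph{Two blocks have $|e_{j1}|<\vartheta$.} These blocks have $k_j=1$ and, by rigidity, $|e_{j2}|+|e_{j3}|\ge1/30$. Since $k_j=0$ when $|e_{j1}|\ge2\vartheta$, for all $j$ we have
\[
k_j\big|(|e_{j2}|+|e_{j3}|)c_j-|e_{j2}|\big|\le k_j|\bar e_j|\le2\vartheta+2\vartheta^2\le4\vartheta.
\]
Apply \eqref{eq:dec} with $z=G(x_1,d)$ and $a_0=1/30$ to get $|x_1-G(x_1,d)|\le1890\vartheta$.

In both cases some $x_k$ satisfies $|x_k-G(x_k,d)|<\eta/2$, and in particular $|x_k|\le2$. Choose $\zeta\in(0,\vartheta^2]$ so that $|d-\iota(t)|\le\zeta$ implies $|G(z,d)-G_t(z)|<\eta/2$ for $|z|\le2$. A continuous map that violated the conclusion would give functions $x_1,x_2$ contradicting Lemma~\ref{lem:torus}.
\end{proof}

\subsection{The MOMDP}
After $s_0$, time is divided into rounds of nine steps, numbered $i=0,\dots,8$. A round consists of the three blocks followed by three \emph{dials}. At a dial the agent emits $+1$ or $-1$. Including $s_0$, there are $21+3+1=25$ types.

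Each block owns two coordinates of $\R^9$, and each dial owns one. Let $\sigma\in\R^9$ be the signal emitted in a step; it is zero at $s_0$ and at option states. The reward is
\[
\mathbf r=\tfrac12\mathbf1+\tfrac12\gamma^{8-i}M\sigma\in[0,1]^m,\qquad
M\sigma:=\Big(\sigma,\,-\sum_k\sigma_k,\,0,\dots,0\Big).
\]
If $\Sigma_k$ is the total signal of round $k\ge0$, then
\[
\J(\pi)=\tfrac12\mathbf1+wM\bar y(\pi),\qquad
\bar y(\pi):=(1-\gamma^9)\sum_k\gamma^{9k}\E_\pi\Sigma_k,\qquad
w:=\frac{(1-\gamma)\gamma^9}{2(1-\gamma^9)}.
\]
We require $\gamma_0^9\ge1/2$, so that $w\in[1/36,1/18]$. However the options are chosen, the agent can force any sequence of future outcomes and dial values. The types are therefore value-sufficient, and $\bar y$ ranges exactly over $\mathcal K:=\mathcal T^3\times[-1,1]^3$.

A state other than $s_0$ consists of a type and a memory. The memory lists the (type, action) pairs since the first round began, and freezes at length $27T$, for an integer $T$ chosen below. Let $\mathcal W$ be the finite set of all words of at most this length. In round $k<3T$, all blocks use option $1+(k\bmod3)$. The frozen memory determines the empirical mean signals $\hat E$ of the options and $\hat d$ of the dials. In each later round, the option of block $j$ is drawn afresh from $F_j(\hat E,\hat d)$. In states that are inconsistent with this process, option 1 is used.

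Let $p$ be a type policy, with true means $(E,d)$. These are continuous in $p$, and $E$ is rigid. Each entry of $(\hat E,\hat d)$ averages at least $T$ independent bounded variables. Given the frozen memory, a later round has mean signal $\big((\sum_iF_{ji}(\hat E,\hat d)e_{ji})_j,\,d\big)$. By Chebyshev's inequality and uniform continuity of $F$, we can fix $T$ so that the expectation of this vector is within $\zeta/6$ of $Y(E,d)$ for every $p$. The first $3T$ rounds have total weight $1-\gamma^{27T}$. So we can fix $\gamma_0$ such that, for $\gamma\ge\gamma_0$,
\begin{equation}\label{eq:real}
|\bar y(p)-Y(E,d)|\le\zeta/3\qquad\text{for every type policy }p.
\end{equation}

\subsection{Proof of part (a)}
Let $\J^\circ=\frac12\mathbf1+wMy^\circ(t)$. Following \cite{kubo}, choose $\omega(t)$ so that the numbers $\omega_l\exp(\omega_l(I_l-J^\circ_l)/\tau)$ are all equal. Each is an increasing bijection of $[0,\infty)$ as a function of $\omega_l$. So there is a unique solution in $\Omega$, it lies in $\Omega_{++}$, and it is continuous in $(t,w)$.

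The gradient of $u(\cdot,\omega(t))$ at $\J^\circ$ is parallel to $\mathbf1$, and all returns have the same coordinate sum. Hence $\J^\circ$ is the unique optimal return. By compactness of $\mathbb T\times\mathcal K\times[1/36,1/18]$, there is $\varepsilon_0>0$, independent of $\gamma$, such that
\begin{equation}\label{eq:eps}
\pi\text{ is }\varepsilon_0\text{-optimal for }\omega(t)\quad\Longrightarrow\quad|\bar y(\pi)-y^\circ(t)|\le\zeta/3.
\end{equation}
For any continuous family $(p^\omega)$ of type policies, Lemma~\ref{lem:rule} and \eqref{eq:real} give a point $t$ with
\begin{equation}\label{eq:bad}
|\bar y(p^{\omega(t)})-y^\circ(t)|>2\zeta/3.
\end{equation}
So the family is not $\varepsilon_0$-optimal at $\omega(t)$. On the other hand, Corollary~\ref{cor:grid} gives an $\varepsilon$-optimal type policy for every preference and every $\varepsilon>0$. Type policies form a compact set, so an exactly optimal one exists.

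\subsection{Proof of part (b)}
We now hide the memory. Add to each noninitial state an index in $\{1,\dots,L\}$, redrawn uniformly at every transition. For each of the $24$ noninitial types, rename the pairs (memory, index) by a bijection onto a fixed set of $|\mathcal W|L$ labels. The family consists of all choices of these bijections, and $|\mathcal S|=1+24|\mathcal W|L$. The types, attainable sets and returns of type policies are unchanged, so (a) holds in every member.

Draw the bijections uniformly at random. Put $\kappa=\zeta/(324H)$ and suppose $q\le\kappa L/8$. Condition on the algorithm's random bits, its transcript, and the decodings of all queried and returned labels. At most $2q$ labels are revealed, and the bijections are conditionally uniform on the others. The output $(\pi^\omega)$ is now fixed, and we may assume that it is continuous.

Average $\pi^\omega$ over all labels of each type to get a continuous family $(p^\omega)$ of type policies. The set of $t$ satisfying \eqref{eq:bad} is open and nonempty. Take its first member in a fixed countable dense set, and write $\pi=\pi^{\omega(t)}$, $p=p^{\omega(t)}$. This choice does not depend on the unrevealed decodings.

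Fix a type and a memory, and average the probability that $\pi$ gives to the first action over the corresponding $L$ labels. At least $L/2$ of these labels are unrevealed. They form a uniform sample without replacement from the unrevealed labels of that type. Omitting revealed labels changes this average, and the average defining $p$, by at most $2q/L\le\kappa/4$ each. By Chebyshev's inequality, the two averages differ by more than $\kappa$ with probability at most $2/(L\kappa^2)$. For $L>96|\mathcal W|/\kappa^2$, they are therefore within $\kappa$ for all types and memories with probability above $1/2$.

Under $\pi$, the process of types and memories is a Markov chain with these averaged action probabilities. On the event just described, \eqref{eq:sim} gives $\|\J(\pi)-\J(p)\|_\infty\le H\kappa$. Hence $|\bar y(\pi)-\bar y(p)|\le3H\kappa/w\le\zeta/3$. By \eqref{eq:bad} and \eqref{eq:eps}, $\pi$ is not $\varepsilon_0$-optimal for $\omega(t)$. The algorithm thus fails with probability above $1/2$ on average, and so on some member. A successful algorithm has $q>\kappa L/8\ge\kappa|\mathcal S|/(200|\mathcal W|)$. \qed

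\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
Assume $\varepsilon\le1$, and put $\eta=\varepsilon/(7H)$ and $\lambda(x)=(1-x,x)$. For $x\in[0,1-\eta]$ define
\[
D_x(s,a)=\frac{Q^*_{\lambda(x+\eta)}(s,a)-Q^*_{\lambda(x)}(s,a)}\eta,\qquad
\mathrm{gap}_x(s,a)=V^*_{\lambda(x)}(s)-Q^*_{\lambda(x)}(s,a),
\]
and define $D_x(s)$ in the same way from $V^*$. A greedy action for $\lambda(x)$ has $D_x(s,a)\le D_x(s)$ and zero gap. A greedy action for $\lambda(x+\eta)$ has $D_x(s,a)\ge D_x(s)$ and gap at most $2\eta$. Some mixture of the two therefore has mean slope $D_x(s)$ and mean gap at most $2\eta$.

Let $\pi_x(\cdot|s)$ be the unique distribution $p$ that minimizes
\[
\big(\ip p{D_x(s,\cdot)}-D_x(s)\big)^2+\ip p{\mathrm{gap}_x(s,\cdot)}^2+\eta^2\|p\|_2^2.
\]
It is continuous in $x$, and the minimum is at most $5\eta^2$. So the slope mismatch and the mean gap are at most $3\eta$. The Bellman equations give $D_x(s,a)=(1-\gamma)(r_2-r_1)+\gamma PD_x$. By \eqref{eq:flow} and \eqref{eq:gap},
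\[
|J_2(\pi_x)-J_1(\pi_x)-D_x(s_0)|\le3H\eta,\qquad
\ip{\lambda(x)}{\J(\pi_x)}\ge V^*_{\lambda(x)}(s_0)-3H\eta.
\]
Let $z\in\R^2$ solve $\ip\lambda z=V^*_\lambda(s_0)$ for both $\lambda=\lambda(x)$ and $\lambda=\lambda(x+\eta)$. Then $z_2-z_1=D_x(s_0)$, and so $\J(\pi_x)\ge z-6H\eta\mathbf1$.

Let $y=y(\omega)$ maximize $u(\cdot,\omega)$ over $\{y\in[0,1]^2:\ip\lambda y\le V^*_\lambda(s_0)\text{ for all }\lambda\in\Omega\}$, which contains $\mathcal J$. Since $V^*_\lambda(s_0)$ is convex in $\lambda$, the function $x\mapsto D_x(s_0)+\eta x$ is continuous and strictly increasing. Clip $y_2-y_1$ to its range, and let $x(\omega)$ be the preimage. This is continuous in $\omega$.

If no clipping occurs, the two entries of $z-y$ differ by at most $\eta$ and $\ip{\lambda(x)}{z-y}\ge0$. Hence $z\ge y-\eta\mathbf1$. If clipping gives $x=0$, then $z_1\ge y_1$ and $z_2-z_1\ge y_2-y_1$. If it gives $x=1-\eta$, then $z_2\ge y_2$ and $z_2-z_1\le y_2-y_1$. In both cases $z\ge y$. Thus $\J(\pi_{x(\omega)})\ge y(\omega)-\varepsilon\mathbf1$, which proves the claim. \qed

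\section{Limitations}
(i) The upper bounds are statistical. We do not claim that the critics or $\varphi$ can be computed efficiently, and we give no modulus of continuity. Actions are finite, and Theorem~\ref{thm:sample} assumes completeness and coverage of all policies. Only its exponent of $\varepsilon$ is claimed to be optimal.

(ii) Theorem~\ref{thm:hard} concerns stationary policies and the worst preference. It does not exclude policies with memory, or continuous policies that fail only on a small set of preferences. Its constants $\varepsilon_0$ and $1-\gamma_0$ are small, and we have not optimized them.

\end{document}
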